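\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\seq}{\mathrm{seq}}
\newcommand{\add}{\mathrm{add}}
\newcommand{\sym}{\mathrm{sym}}

\begin{document}
\title{The non-linear multiple stopping problem with many rights: when does the mean-field approximation hold?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textit{Abstract:}
We compare the non-linear optimal $d$-stopping problem, with Bermudan or continuous-time strategies, to its mean-field version, in which every right is divisible. The rewards are of size $O(d)$ and are Lipschitz functions of the counting measure of the stopped states, in the distance given by a class of test functions. We say that the approximation holds if the two values differ by $o(d)$, uniformly over such rewards. For monotone operators which are Lipschitz with respect to cash, it holds for all uniform Glivenko--Cantelli classes as soon as the operator reacts to only $e^{o(r)}$ disjoint events when the stakes are of size $r$. For concave monetary operators this condition is also necessary, and it characterises the asymptotic decoupling of additive problems into $d$ linear single stopping problems under a common measure. For BSDE drivers whose Lipschitz constant in $z$ grows like $|z|^{\alpha-1}$, the critical exponent is $\alpha=4/3$. For Brownian dynamic concave utilities with a deterministic, time-independent penalty, the critical growth is quadratic. For these utilities, with symmetric rewards and infinitely many deterministic exercise dates, the approximation holds if and only if the class is online learnable, or the class is uniform Glivenko--Cantelli and the driver is subquadratic.

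\section{Introduction}

Kobylanski, Quenez and Rouy-Mironescu \cite{KQR} reduced the \textbf{linear} $d$-stopping problem to nested single stopping problems. This reduction was extended to \textbf{non-linear} expectations in \cite{Li1,Li2}. Grigorova, Quenez and Yuan \cite{GQY} established it, for Bermudan strategies, for two-index operators which need be neither concave nor cash-invariant. The reduction is exact, but it says little when $d$ is large. Even for a sum of $d$ different rewards and a cash-invariant operator, it produces one problem for each of the $2^d-1$ non-empty sets of rights. It is observed in \cite{GQY} that the simple formula available for additive rewards in the linear case is lost. One of the motivations given there is \textbf{mean-field} optimal stopping \cite{TTZ1}, whose finite-population approximations have been studied under linear expectations (cf.\ \cite{TTZ2,CJS,BEH}). Divisible or randomised exercise under non-linear criteria appears in \cite{HH,BK}, and a minimax theorem for one right under a dynamic concave utility is proved in \cite{BKY}.

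We ask when a non-linear $d$-stopping problem can be replaced by the problem in which the rights are divisible. Under a linear expectation, one samples a divisible strategy and applies the law of large numbers. A non-linear operator, however, may give great weight to the rare event on which the sample is unrepresentative. Our results describe when this happens. The rewards are those of Definition \ref{def:reward}, and all the estimates are uniform over them.

\begin{itemize}
\item We attach to a monotone operator, Lipschitz with respect to cash, a counting function which we call its \textbf{resolution}. If the resolution is sub-exponential, the mean-field approximation holds for every uniform Glivenko--Cantelli class (Theorem \ref{thm:res}). Concavity, cash-invariance, consistency and symmetry are not needed.

\item For concave monetary operators, sub-exponential resolution is \textbf{necessary and sufficient} for the decoupling formula
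\[
\sup_{\tau_1,\dots,\tau_d}\rho\Big[\sum_{i=1}^d\eta_i(\tau_i)\Big]
=\min_Q\Big\{\sum_{i=1}^d\sup_\tau \E_Q[\eta_i(\tau)]+c(Q)\Big\}-o(d)
\]
to hold for uniformly bounded rewards $\eta_i$, where $c$ is the penalty of $\rho$ (Theorem \ref{thm:dec}).

\item For Brownian $g$-evaluations whose Lipschitz constant in $z$ grows like $|z|^{\alpha-1}$, the approximation holds for all uniform Glivenko--Cantelli classes if $\alpha<4/3$. For each $\alpha\in(4/3,2)$ it fails for some driver, even with additive rewards (Theorem \ref{thm:g}).

\item For Brownian dynamic concave utilities with a deterministic, time-independent penalty, the decoupling formula holds exactly when the driver is subquadratic. In particular it fails for exponential utility. In the \textbf{symmetric} case, with infinitely many deterministic dates, we determine all the pairs (penalty, test class) for which the approximation holds (Theorem \ref{thm:dcu}). Below quadratic growth the criterion is the Glivenko--Cantelli property. From quadratic growth onwards it is online learnability.
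\end{itemize}

The mean-field problem is posed on the same probability space and with the same operator as the original one. We do not average out individual noises, and we do not treat interactions in the dynamics. For non-concave operators our criterion is only sufficient, and we leave the endpoint $\alpha=4/3$ open.

Several tools come from other fields. Bounds on relaxation gaps for sums of many small agents go back to \cite{AE}, and are obtained by independent sampling in \cite{BLOPW}. The splitting argument of Lemma \ref{lem:KR} is that of Kalton and Roberts \cite{KR}. The link between sampling against an adaptive adversary and online learning was found in \cite{BY,ABDMNY}. We use the sequential complexities of \cite{RST}, a potential in the style of \cite{RSS}, and an entropy bound of the kind used in \cite{RZ}.

The paper is organised as follows. Section \ref{sec:frame} sets up the two problems. Section \ref{sec:gen} treats general rewards by a sampling approach and gives the sufficient and the necessary condition. Section \ref{sec:sym} treats symmetric rewards by a pathwise approach. Section \ref{sec:ex} is devoted to $g$-evaluations and dynamic concave utilities. Two proofs are given in the Appendix.

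\section{The framework}\label{sec:frame}

Let $T>0$, and let $(\Omega,\cF,P)$ be a complete probability space with a right-continuous complete filtration $(\cF_t)_{t\le T}$, where $\cF_0$ is trivial. The set of strategies $\Theta$ is one of the following:
\begin{itemize}
\item the set of \textbf{Bermudan} strategies of \cite{GQY}: given stopping times $0=\theta_0\le\theta_1\le\cdots$ converging to $T$, these are the stopping times which, for almost every $\omega$, equal $T$ or one of the $\theta_k(\omega)$;
\item the set of all stopping times with values in $[0,T]$.
\end{itemize}
In both cases $\Theta$ contains $0$ and $T$. It also contains every stopping time whose value is a.s.\ among the values of finitely many given elements of $\Theta$. We call $\Theta$ \textbf{rich} if it contains a strictly increasing infinite sequence of deterministic times. A family $(X(\tau))_{\tau\in\Theta}$ is \textbf{admissible} if $X(\tau)$ is $\cF_\tau$-measurable and $X(\tau)=X(\tau')$ a.s.\ on $\{\tau=\tau'\}$.

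We evaluate at time $0$, so that only the operators $\rho_{0,\tau}:L^\infty(\cF_\tau)\to\R$, $\tau\in\Theta$, are involved. Throughout the paper we assume:
\begin{itemize}
\item[(i)] \emph{(monotonicity)} $\rho_{0,\tau}[\xi]\le\rho_{0,\tau}[\xi']$ if $\xi\le\xi'$;
\item[(ii)] \emph{(Lipschitz property with respect to cash)} there is $K$ such that $\rho_{0,\tau}[\xi+a]\le\rho_{0,\tau}[\xi]+Ka$ for all $\tau$, all $\xi$ and all constants $a\ge0$.
\end{itemize}
We call the operator \textbf{monetary} if each $\rho_{0,\tau}$ is the restriction of $\rho:=\rho_{0,T}$, if $\rho[0]=0$, and if $\rho[\xi+a]=\rho[\xi]+a$ for $a\in\R$.

Let $E$ be a Polish space, and let $\cH$ be a non-empty countable class of Borel functions from $E$ to $[0,1]$. For a finitely supported signed measure $\mu$ on $E$, we set
\[
\|\mu\|:=\sup_{h\in\cH}|\mu(h)|.
\]

\begin{definition}\label{def:reward}
A \textbf{reward with $d$ rights and constant $L>0$} is a family
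\[
\psi(\tau_1,\dots,\tau_d)=\Psi\Big(\tau_1\vee\dots\vee\tau_d,\ \sum_{i=1}^d\delta_{X^i(\tau_i)}\Big).
\]
Here $X^1,\dots,X^d$ are admissible $E$-valued families. For each $\tau\in\Theta$, $\Psi(\tau,\cdot)$ is a random function on the finitely supported positive measures of mass $d$, such that
\[
|\Psi(\tau,\mu)|\le Ld,\qquad |\Psi(\tau,\mu)-\Psi(\tau,\mu')|\le L\|\mu-\mu'\|.
\]
For fixed weights, $\Psi(\tau,\mu)$ is jointly $\cF_\tau\otimes$Borel-measurable in $\omega$ and in the atoms of $\mu$. Moreover, $\Psi(\tau,\cdot)=\Psi(\tau',\cdot)$ a.s.\ on $\{\tau=\tau'\}$.

The reward is \textbf{symmetric} if $X^1=\dots=X^d$. It is \textbf{additive} if $\psi=\sum_i\eta_i(\tau_i)$, with admissible $[0,L]$-valued families $\eta_i$. Additive rewards correspond to $E=[0,1]$, $\cH=\{\mathrm{id}\}$, $X^i=\eta_i/L$ and $\Psi(\tau,\mu)=L\mu(\mathrm{id})$.
\end{definition}

These families are $d$-admissible in the sense of \cite{GQY}. The value of the \textbf{$d$-stopping problem} is
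\[
V:=\sup_{\tau_1,\dots,\tau_d\in\Theta}\rho_{0,\tau_1\vee\dots\vee\tau_d}[\psi(\tau_1,\dots,\tau_d)].
\]

\begin{definition}
A \textbf{divisible strategy} is an array $(\tau_i^l)_{i\le d,\,l\le M}$ in $\Theta$, where $M\ge1$ is arbitrary. Its horizon and its measure are
\[
\bar\tau:=\max_{i,l}\tau_i^l,\qquad \nu:=\frac1M\sum_{i,l}\delta_{X^i(\tau_i^l)}.
\]
The value of the \textbf{mean-field problem} is $\bar V:=\sup\rho_{0,\bar\tau}[\Psi(\bar\tau,\nu)]$, the supremum being over all divisible strategies.
\end{definition}

Clearly $V\le\bar V$. We denote by $\Delta_d(L)$ the supremum of $\bar V-V$ over all rewards with $d$ rights and constant $L$, for the given class $\cH$. We write $\Delta^\sym_d(L)$ and $\Delta^\add_d(L)$ for the suprema over symmetric and over additive rewards. The question is whether these gaps are $o(d)$ for every $L$.

Let $\eps_1,\eps_2,\dots$ be independent fair signs. A \textbf{tree} of depth $n$ is a sequence of maps $x_k:\{-1,1\}^{k-1}\to E$, $k\le n$. We abbreviate $x_k(\eps_1,\dots,\eps_{k-1})$ to $x_k$.

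\begin{definition}
The Rademacher complexity and the sequential Rademacher complexity of $\cH$ are
\[
R_d:=\sup_{x_1,\dots,x_d\in E}\E\Big\|\sum_{k=1}^d\eps_k\delta_{x_k}\Big\|,\qquad
R_d^\seq:=\sup_{\text{trees}}\E\Big\|\sum_{k=1}^d\eps_k\delta_{x_k}\Big\|.
\]
The class is (uniform) \textbf{Glivenko--Cantelli} if $R_d=o(d)$, and \textbf{online learnable} if $R_d^\seq=o(d)$.
\end{definition}

\begin{remark}\label{rem:half}
We always have $R_d\le R_d^\seq$, and for $\cH=\{\mathrm{id}\}$ both are at most $\sqrt d$. The indicators of the half-lines $(-\infty,c]$, $c\in\mathbb Q$, give the Kolmogorov distance. For this class $R_d\le2\sqrt d$, by Doob's inequality. On the other hand $R_d^\seq\ge d/2$. Indeed, for the bisection tree $x_k=\sum_{l<k}\eps_l2^{-l}$ and for $c=\sum_{l\le d}\eps_l2^{-l}$, we have $x_k\le c$ if and only if $\eps_k=1$.
\end{remark}

We write $H(Q|Q')$ for the relative entropy, and we recall the inequalities
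\begin{equation}\label{eq:DV}
\E_Q[\xi]\le H(Q|Q')+\log\E_{Q'}[e^\xi],\qquad Q(A)\le\frac{H(Q|P)+\log2}{\log(1/P(A))}.
\end{equation}

\section{The non-linear $d$-stopping problem for large $d$}\label{sec:gen}

\subsection{Sampling approach}

Fix a reward and a divisible strategy. For $u\in\{1,\dots,M\}^d$, set
\[
\psi^u:=\psi(\bar\tau,\tau_2^{u_2},\dots,\tau_d^{u_d}).
\]
The first right is used to keep the horizon equal to $\bar\tau$. Thus $V\ge\rho_{0,\bar\tau}[\psi^u]$ for every $u$. We write $\langle\cdot\rangle$ for the uniform average over $u$, and we set $\bar\psi:=\langle\psi^u\rangle$.

\begin{lemma}\label{lem:sample}
Almost surely, for all $\lambda\in\R$,
\[
\bar\psi\ge\Psi(\bar\tau,\nu)-L(2R_d+1),\qquad
\big\langle e^{\lambda(\psi^u-\bar\psi)}\big\rangle\le e^{\lambda^2L^2d/8}.
\]
In particular, $\rho_{0,\bar\tau}[\bar\psi]\ge\rho_{0,\bar\tau}[\Psi(\bar\tau,\nu)]-KL(2R_d+1)$.
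\end{lemma}

\begin{proof}
Fix $\omega$. Under $\langle\cdot\rangle$ the points $X^i(\tau_i^{u_i})$ are independent, and $\mu^u:=\sum_i\delta_{X^i(\tau_i^{u_i})}$ has mean $\nu$. By symmetrisation, $\langle\|\mu^u-\nu\|\rangle\le2R_d$. Moving one unit atom changes a measure by at most $1$ in $\|\cdot\|$, which gives the first inequality. For the same reason, changing one coordinate of $u$ changes $\psi^u$ by at most $L$. The second inequality is therefore the exponential form of the bounded differences inequality \cite{McD}. The last assertion follows from (i) and (ii).
\end{proof}

\subsection{A sufficient condition}

For $r>0$, $\tau\in\Theta$ and $A\in\cF_\tau$, we define the \textbf{influence} of $A$ at stake $r$ by
\[
I_{\tau,r}(A):=\sup\big\{\rho_{0,\tau}[\xi]-\rho_{0,\tau}[\xi']:\ |\xi|,|\xi'|\le r,\ \xi=\xi'\text{ on }A^c\big\}.
\]
By modifying a pay-off first on $A$ and then on $B$, we see that $I_{\tau,r}(A\cup B)\le I_{\tau,r}(A)+I_{\tau,r}(B)$.

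\begin{definition}
The \textbf{resolution} $N(r,a)$ is the smallest integer $N\ge1$ such that, for every $\tau\in\Theta$, among any $N$ disjoint events of $\cF_\tau$ there is one with $I_{\tau,r}(A)\le a$. It is $+\infty$ if there is no such integer. The resolution is \textbf{sub-exponential} if, for every $\delta>0$, we have $\log N(r,\delta r)=o(r)$ as $r\to\infty$.
\end{definition}

\begin{theorem}[Sufficient condition]\label{thm:res}
Under (i) and (ii), for all $d$, $L$ and $a>0$,
\[
\Delta_d(L)\le KL\Big(2R_d+1+\sqrt{d\,\log\big(4N(Ld,a)\big)}\Big)+3a.
\]
In particular, if the resolution is sub-exponential and $\cH$ is Glivenko--Cantelli, then $\Delta_d(L)=o(d)$ for every $L$.
\end{theorem}

By Lemma \ref{lem:sample}, each $\omega$ is badly served by only a small proportion of the samples. The resolution, however, only controls disjoint events. The following quantitative form of an argument from \cite{KR} connects the two.

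\begin{lemma}\label{lem:KR}
Suppose that $N:=N(r,a)$ is finite. Let $B_1,\dots,B_m\in\cF_\tau$ be such that almost every $\omega$ belongs to at most $m/(16N^2)$ of them. Then $I_{\tau,r}(B_j)\le3a$ for some $j$.
\end{lemma}

\begin{proof}
We remove a null set and repeat each event $N$ times. We may thus assume that the hypothesis holds for every $\omega$ and that $k:=m/N$ is an integer.

\textbf{Step 1:} Give each index $j\le m$ three labels, drawn independently and uniformly from $\{1,\dots,k\}$. Let $1\le s\le m/(16N^2)$. The probability that some $s$ indices have at most $s$ labels between them is bounded by
\[
\binom ms\binom ks\Big(\frac sk\Big)^{3s}\le\Big(\frac{e^2ms}{k^2}\Big)^s\le\Big(\frac{e^2}{16}\Big)^s<2^{-s}.
\]
Hence there is a labelling for which this happens for no such $s$. By Hall's marriage theorem, every set $S$ of at most $m/(16N^2)$ indices admits an injective map $\pi_S$ which sends each $j\in S$ to one of its labels.

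\textbf{Step 2:} Let $S(\omega):=\{j:\omega\in B_j\}$, and define the events
\[
B_{j,l}:=\{\omega\in B_j:\ \pi_{S(\omega)}(j)=l\}\in\cF_\tau.
\]
Each $B_j$ is the union of at most three of them. For fixed $l$ they are disjoint, because the maps $\pi_S$ are injective. Suppose that $I_{\tau,r}(B_j)>3a$ for all $j$. By subadditivity, each $j$ has a label $l(j)$ with $I_{\tau,r}(B_{j,l(j)})>a$. At least $m/k=N$ indices share the same $l(j)$. This gives $N$ disjoint events of influence greater than $a$, which contradicts the definition of $N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:res}]
We may assume that $N:=N(Ld,a)$ is finite. Fix a reward and a divisible strategy. Let $t:=L\sqrt{d\log(4N)}$ and $B_u:=\{\psi^u<\bar\psi-t\}$. By Lemma \ref{lem:sample} and Chernoff's bound,
\[
\langle\one_{B_u}\rangle\le e^{-2t^2/(L^2d)}=\frac1{16N^2}\quad\text{a.s.}
\]
By Lemma \ref{lem:KR}, there is $u$ with $I_{\bar\tau,Ld}(B_u)\le3a$. Let $\xi$ be equal to $Ld$ on $B_u$ and to $\psi^u$ elsewhere. Then $\xi\ge\bar\psi-t$, and therefore
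\[
V\ge\rho_{0,\bar\tau}[\psi^u]\ge\rho_{0,\bar\tau}[\xi]-3a\ge\rho_{0,\bar\tau}[\bar\psi]-Kt-3a.
\]
The bound follows from Lemma \ref{lem:sample}, by taking the supremum over divisible strategies. For the last assertion, take $a=\delta Ld$. We obtain $\limsup_d\Delta_d(L)/d\le3\delta L$ for every $\delta>0$.
\end{proof}

\begin{remark}\label{rem:entropy}
Suppose that, for large $r$ and for all $\tau$ and $A$,
\[
I_{\tau,r}(A)\le Cr\,\sup\{Q(A):H(Q|P)\le H_r\},\qquad\text{where }H_r=o(r).
\]
Among $N\ge2$ disjoint events, one has probability at most $1/N$. By \eqref{eq:DV}, its influence is at most $Cr(H_r+\log2)/\log N$. Hence the resolution is sub-exponential.
\end{remark}

\subsection{Additive rewards. A necessary condition}

Let $\rho$ be monetary and concave. We recall from \cite[Sections 4.2 and 4.3]{FS} that
\begin{equation}\label{eq:dual}
\rho[\xi]=\min_Q\{\E_Q[\xi]+c(Q)\},\qquad c(Q):=\sup_{\xi\in L^\infty(\cF_T)}\{\rho[\xi]-\E_Q[\xi]\}.
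\end{equation}
Here $Q$ ranges over the weak$^*$-compact set of finitely additive probabilities on $\cF_T$ which vanish on the $P$-null sets. If $\rho$ is continuous along bounded non-decreasing sequences (the monotone Fatou property of \cite{GQY}), then every $Q$ with $c(Q)<\infty$ is countably additive.

\begin{theorem}[Decoupling]\label{thm:dec}
Let $\rho$ be monetary and concave. For every additive reward,
\begin{equation}\label{eq:dec}
\bar V=\min_Q\Big\{\sum_{i=1}^d\sup_{\tau\in\Theta}\E_Q[\eta_i(\tau)]+c(Q)\Big\}.
\end{equation}
Moreover, the following statements are equivalent:
\begin{itemize}
\item[(a)] the resolution is sub-exponential;
\item[(b)] $\Delta_d(L)=o(d)$ for every $L$ and every Glivenko--Cantelli class;
\item[(c)] $\Delta_d^\add(L)=o(d)$ for every $L$.
\end{itemize}
\end{theorem}

All our lower bounds for additive rewards come from the next lemma, in which only the dates $0$ and $T$ carry rewards.

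\begin{lemma}\label{lem:two}
Let $\rho$ be monetary (not necessarily concave), and let $d\ge2n\ge2$. Let $\xi,\phi_1,\dots,\phi_n$ be $\cF_T$-measurable, with $|\xi|\le Ln/4$ and $|\phi_i|\le1$. Then
\[
\Delta_d^\add(L)\ge\rho[\xi]-\max_{\eps\in\{-1,1\}^n}\rho\Big[\xi+\frac L4\sum_{i=1}^n\eps_i\phi_i\Big].
\]
\end{lemma}

\begin{proof}
For $i\le n$, set
\[
\eta_i(\tau):=\frac L2\one_{\{\tau=0\}}+\frac L2(1+\phi_i)\one_{\{\tau=T\}},\qquad
\eta_{n+i}(\tau):=\Big(\frac L2-\frac L4\phi_i+\frac\xi n\Big)\one_{\{\tau=T\}},
\]
and let the remaining rewards be zero. Exercise half of each of the first $n$ rights at time $0$, and everything else at $T$. This pays $nL+\xi$, so that $\bar V\ge nL+\rho[\xi]$.

Now consider a $d$-tuple of stopping times. As $\cF_0$ is trivial, we may set $\eps_i:=-1$ if $\tau_i=0$ and $\eps_i:=1$ otherwise, and these signs are deterministic. The pay-off is at most $nL+\xi+\frac L4\sum_i\eps_i\phi_i$. We conclude by monotonicity.
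\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dec}]
\textbf{Step 1:} We prove \eqref{eq:dec}. The inequality ``$\le$'' follows from \eqref{eq:dual}. The pay-offs of divisible strategies form a norm-dense subset of the convex set $\mathcal C:=\sum_i\mathrm{conv}\{\eta_i(\tau):\tau\in\Theta\}$. Hence $\bar V=\sup_{\mathcal C}\rho$. For $\xi\in\mathcal C$, the minimum in \eqref{eq:dual} is attained in the convex weak$^*$-compact set $\{c\le Ld\}$. The function $\E_Q[\xi]+c(Q)$ is affine and continuous in $\xi$, and convex and lower semicontinuous in $Q$. By Sion's minimax theorem we may exchange the supremum and the minimum, which gives \eqref{eq:dec}.

\textbf{Step 2:} Statement (a) implies (b) by Theorem \ref{thm:res}, and (b) implies (c) by Remark \ref{rem:half}. Suppose now that (a) fails. There are then $\delta\in(0,2)$, $\kappa>0$ and arbitrarily large $r$ for which we can find $m\ge e^{\kappa r}$ disjoint events $A_j$ of influence greater than $\delta r$.

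For each $j$, choose $\xi,\xi'$ bounded by $r$ and equal outside $A_j$, with $\rho[\xi]-\rho[\xi']>\delta r$. Let $Q_j$ attain the minimum in \eqref{eq:dual} for $\xi'$. Then $\rho[\xi]-\rho[\xi']\le\E_{Q_j}[\xi-\xi']\le2rQ_j(A_j)$, and so
\[
Q_j(A_j)\ge\delta/2,\qquad c(Q_j)=\rho[\xi']-\E_{Q_j}[\xi']\le2r.
\]

\textbf{Step 3:} We thin out the family, as in Rosenthal's lemma \cite{Ros}. Select each index independently with probability $\delta/8$. Given that $j$ is selected, the total $Q_j$-mass of the other selected events has mean at most $\delta/8$. It is therefore at most $\delta/4$ with probability at least $1/2$. Hence there is a set $J$ of at least $\delta m/16$ indices such that
\[
Q_j\Big(\bigcup_{l\in J\setminus\{j\}}A_l\Big)\le\delta/4\qquad\text{for all }j\in J.
\]

Let $n:=\lfloor\kappa r\rfloor$. For large $r$ we have $2^n\le|J|$ and $r\le2n/\kappa$. Relabel $2^n$ elements of $J$ by the vectors $\eps\in\{-1,1\}^n$, and set $\phi_i:=-\sum_\eps\eps_i\one_{A_\eps}$. For a given $\eps$, the sum $\sum_i\eps_i\phi_i$ equals $-n$ on $A_\eps$, is at most $n$ on the other relabelled events, and vanishes elsewhere. Using $Q_\eps$ in \eqref{eq:dual}, we get
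\[
\rho\Big[\frac L4\sum_i\eps_i\phi_i\Big]\le-\frac{L\delta n}{16}+2r.
\]
For $L:=128/(\delta\kappa)$, Lemma \ref{lem:two} with $\xi=0$ gives $\Delta_{2n}^\add(L)\ge4n/\kappa$. As $n$ is arbitrarily large, (c) fails.
\end{proof}

\begin{remark}
Let $Q^*$ attain the minimum in \eqref{eq:dec}. By \eqref{eq:dual}, every $d$-tuple satisfies
\[
\sum_i\Big(\sup_\tau\E_{Q^*}[\eta_i(\tau)]-\E_{Q^*}[\eta_i(\tau_i)]\Big)\le\bar V-\rho\Big[\sum_i\eta_i(\tau_i)\Big].
\]
Thus, under (a), all but $o(d)$ components of an optimal $d$-tuple are $o(1)$-optimal for their own \emph{linear} problems under $Q^*$.
\end{remark}

\begin{remark}
Concavity cannot be dropped from the implication (c)$\Rightarrow$(a). If $\rho$ is monetary and convex, then $\langle\rho[\psi^u]\rangle\ge\rho[\bar\psi]$, so that (b) holds. Yet the essential supremum on an atomless space has $N(r,r)=\infty$.
\end{remark}

\section{The symmetric case}\label{sec:sym}

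\subsection{Pathwise approach}

When the rights are interchangeable, a rounding error made with one right can be corrected later with another. This leads to a bound in which the resolution plays no role.

\begin{theorem}[Pathwise rounding]\label{thm:online}
Let $X^1=\dots=X^d=X$. For every divisible strategy there are $\tau_1\le\dots\le\tau_d=\bar\tau$ in $\Theta$ such that
\[
\Big\|\sum_{i=1}^d\delta_{X(\tau_i)}-\nu\Big\|\le3R_d^\seq+\sqrt{2d}+1\quad\text{a.s.}
\]
Consequently, under (i) and (ii), $\Delta_d^\sym(L)\le KL\big(3R_d^\seq+\sqrt{2d}+1\big)$.
\end{theorem}

\begin{proof}
\textbf{Step 1:} We construct a potential. Set $\|\mu\|':=\|\mu\|+|\mu(E)|$ and
\[
\Phi_j(\mu):=\sup_{\text{trees}}\E\Big\|\mu+\sum_{k=1}^j\eps_k\delta_{x_k}\Big\|',\qquad
G_y(\mu):=\sum_{j\ge0}e^{-2y}\frac{(2y)^j}{j!}\Phi_j(\mu).
\]
These functions are finite and convex in $\mu$, and $G_0=\|\cdot\|'$. By considering trees whose first $l$ levels are equal to $x$, we get
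\begin{equation}\label{eq:phi}
\E\,\Phi_j\big(\mu+(\eps_1+\dots+\eps_l)\delta_x\big)\le\Phi_{j+l}(\mu).
\end{equation}

Let $0<a\le y$, and let $B,B'$ be independent Poisson variables of mean $a$. Then $B-B'$ has the law of a sum of fair signs whose number is Poisson of mean $2a$. By Jensen's inequality and \eqref{eq:phi},
\[
\E\,G_{y-a}\big(\mu+(B-a)\delta_x\big)\le\E\,G_{y-a}\big(\mu+(B-B')\delta_x\big)\le G_y(\mu).
\]
Hence, for all $\mu$ and $x$, there is an integer $b\ge0$ such that
\begin{equation}\label{eq:step}
G_{y-a}\big(\mu+(b-a)\delta_x\big)\le G_y(\mu).
\end{equation}

The sequence $(R_j^\seq)$ is non-decreasing and subadditive. Therefore $\Phi_j(0)\le(1+j/d)R_d^\seq+\sqrt j$, and $G_d(0)\le3R_d^\seq+\sqrt{2d}$.

\textbf{Step 2:} Let $n:=dM$ and $a:=1/M$. Let $\sigma_1\le\dots\le\sigma_n=\bar\tau$ be the increasing rearrangement of the $\tau_i^l$. These are elements of $\Theta$, and $\nu=a\sum_k\delta_{X(\sigma_k)}$ by admissibility.

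Set $\mu_0:=0$. For $k=1,\dots,n$, let $b_k$ be the smallest integer satisfying \eqref{eq:step} with $\mu=\mu_{k-1}$, $x=X(\sigma_k)$ and $y=d-(k-1)a$, and set $\mu_k:=\mu_{k-1}+(b_k-a)\delta_{X(\sigma_k)}$. Then $\|\mu_n\|'\le G_d(0)$.

Each $b_k$ is $\cF_{\sigma_k}$-measurable. Indeed, for fixed weights, $\Phi_j$ is the supremum over a Polish space of a jointly Borel function. It is thus upper semianalytic, hence universally measurable, as a function of the atoms. The weights take countably many values, and $\cF_{\sigma_k}$ is complete.

\textbf{Step 3:} For $i\le d$, let $\tau_i:=\sigma_k$, where $k$ is the first index with $b_1+\dots+b_k\ge i$, or $k=n$ if there is none. Then $\tau_i\in\Theta$. The measure $\sum_i\delta_{X(\tau_i)}$ is obtained from $\sum_kb_k\delta_{X(\sigma_k)}$ by adding or removing $|\sum_kb_k-d|=|\mu_n(E)|$ unit atoms. Its distance to $\nu$ is therefore at most $\|\mu_n\|'$. Replacing $\tau_d$ by $\bar\tau$ costs at most $1$. This proves the first assertion. The second follows from (i) and (ii), since the two horizons coincide.
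\end{proof}

\subsection{Tracking rewards}\label{sub:track}

We now describe the symmetric rewards which give lower bounds. Let $\rho$ be monetary, let $n:=2d$, and let $t_1<\dots<t_n<t_{n+1}:=T$ be deterministic elements of $\Theta$. Take $x_0\in E$ and $\cF_{t_k}$-measurable points $x_k$, $1\le k\le n$. Let $X(\tau):=x_k$ on $\{\tau=t_k\}$ for $k\le n$, and $X(\tau):=x_0$ elsewhere. Set
\[
\mu^*:=\frac12\sum_{k=1}^n\delta_{x_k},\qquad
\Psi(\tau,\mu):=-L\|\mu-\mu^*\|\one_{\{\tau\ge t_n\}}-Ld\,\one_{\{\tau<t_n\}}.
\]
By exercising half a right at each $t_k$, we see that $\bar V=0$.

Consider a $d$-tuple with measure $\mu=\sum_i\delta_{X(\tau_i)}$. Its pay-off satisfies $\psi\le-L\|\mu-\mu^*\|$. Let $b_k$ be the number of rights exercised at $t_k$, which is $\cF_{t_k}$-measurable. As $\mu-\mu^*$ has total mass zero,
\begin{equation}\label{eq:track}
\|\mu-\mu^*\|\ge\sum_{k=1}^n\Big(b_k-\frac12\Big)\big(h(x_k)-s\big)\qquad\text{for all }h\in\cH\text{ and }s\le h(x_0).
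\end{equation}
Since $b_k$ is an integer, $|b_k-\frac12|\ge\frac12$. The next lemma, proved in the Appendix, supplies suitable points.

\begin{lemma}\label{lem:shatter}
Suppose that $\cH$ is not online learnable. Then there is $\gamma\in(0,1)$ with the following property. For every $n$ there are $s\in(0,1)$, $x_0\in E$, a tree $(x_k)$ of depth $n$, and functions $h_\eps\in\cH$, $\eps\in\{-1,1\}^n$, such that
\[
h_\eps(x_0)\ge s,\qquad \eps_k\big(h_\eps(x_k)-s\big)\ge\gamma\quad\text{for }1\le k\le n.
\]
If $\cH$ is not Glivenko--Cantelli, the $x_k$ can be chosen not to depend on $\eps$. If $\cH$ consists of indicator functions, we can take $s=\gamma=1/2$.
\end{lemma}

\begin{proposition}\label{prop:GC}
Let $\rho$ be monetary and let $\Theta$ be rich. If $\cH$ is not Glivenko--Cantelli, then there is $\gamma>0$ such that $\Delta_d^\sym(L)\ge\gamma Ld$ for all $d$ and $L$.
\end{proposition}

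\begin{proof}
Use the deterministic points of Lemma \ref{lem:shatter}. For each $\omega$, apply \eqref{eq:track} to $h_\eps$, where $\eps_k$ is the sign of $b_k-\frac12$. This gives $\|\mu-\mu^*\|\ge\gamma d$.
\end{proof}

\begin{corollary}[Wasserstein rewards]\label{cor:W}
Let $E=[0,1]^m$ with the maximum distance, and let $\cH$ be a countable dense set of $1$-Lipschitz functions from $E$ to $[0,1]$. Under (i) and (ii), for $d\ge2$,
\[
\frac{\Delta_d^\sym(L)}{Ld}\le C_mK\times
\begin{cases}
d^{-1/2},&m=1,\\
(\log d/d)^{1/2},&m=2,\\
d^{-1/m},&m\ge3.
\end{cases}
\]
If $\rho$ is monetary and $\Theta$ is rich, the left-hand side is at least $c_md^{-1/m}$, with $c_m>0$. The rate is then exact for $m\ge3$.
\end{corollary}

\begin{proof}
We follow the Fourier method of \cite{BL}. Extend $h\in\cH$ to a function which is even and $2$-periodic in each variable. Its Fourier coefficients satisfy $\sum_k(1+|k|^2)|\hat h(k)|^2\le C$. Convolution with a Gaussian of variance $t$ changes $h$ by at most $C\sqrt t$. For $\mu=\sum_{l\le d}\eps_l\delta_{x_l}$, the Cauchy--Schwarz inequality therefore gives
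\[
\|\mu\|\le Cd\sqrt t+C\Big(\sum_{k\in\mathbb Z^m}\frac{e^{-\pi^2|k|^2t}}{1+|k|^2}\Big|\sum_{l\le d}\eps_le^{i\pi k\cdot x_l}\Big|^2\Big)^{1/2}.
\]
On any tree the inner sum has orthogonal terms, so that its second moment is $d$. Take $t=d^{-2/m}$. The sum of the weights is $O(1)$, $O(\log d)$ or $O(d^{1-2/m})$ in the three cases. The upper bound now follows from Theorem \ref{thm:online}.

For the lower bound, use a tracking reward with $2d$ deterministic points at mutual distances at least $cd^{-1/m}$, and with $x_0=x_1$. At least $d$ of these points are not charged by $\mu$. Testing against the distance to the support of $\mu$ gives $\|\mu-\mu^*\|\ge cd^{1-1/m}/2$.
\end{proof}

\begin{remark}
With $L=1/d$, Corollary \ref{cor:W} covers a fixed reward $F(\frac1d\sum_i\delta_{X(\tau_i)})$, where $F$ is bounded by $1$ and $1$-Lipschitz for the Wasserstein distance of order one. In this case $\bar V$ does not depend on $d$. We obtain the convergence of $V$ to $\bar V$, at the stated rate, for every operator satisfying (i) and (ii).
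\end{remark}

\section{Examples of non-linear operators}\label{sec:ex}

In this section the filtration is generated by a one-dimensional Brownian motion $W$. A probability $Q\sim P$ is identified with its Girsanov kernel $q$, so that $W-\int q\,dt$ is a $Q$-Brownian motion and $H(Q|P)=\frac12\E_Q\int_0^Tq_t^2dt$. The positive constants $c$ and $C$ do not depend on $d$, on $r$, or on the reward with constant $L$.

\subsection{Non-linear $g$-evaluations induced by BSDEs}

Let $\alpha\in[1,2)$. A predictable driver $g$ is \textbf{of class $\alpha$} if, for some constant $K_0$, we have $|g(t,0,0)|\le K_0$ and
\[
|g(t,y,z)-g(t,y',z')|\le K_0|y-y'|+K_0(1+|z|+|z'|)^{\alpha-1}|z-z'|.
\]
The case $\alpha=1$ is that of Lipschitz drivers. We recall some standard facts (cf.\ \cite{Kob,BE,Kaz}). For $\xi\in L^\infty(\cF_\tau)$, the equation
\[
Y_t=\xi+\int_t^\tau g(s,Y_s,Z_s)ds-\int_t^\tau Z_sdW_s
\]
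has a unique solution with $Y$ bounded. We have $|Y|\le C(1+\|\xi\|_\infty)$, the martingale $\int Z\,dW$ is in BMO, and the comparison theorem holds. A BMO kernel defines an equivalent probability, and the BMO property is preserved under this change of measure. We set $\rho_{0,\tau}[\xi]:=Y_0$.

\begin{theorem}\label{thm:g}
\emph{(a)} Let $g$ be of class $\alpha\in[1,2)$. Then (i) and (ii) hold, and for each $L$,
\[
\Delta_d(L)\le C\big(R_d+d^{\frac{\alpha}{4-2\alpha}}\big).
\]
If $\alpha<4/3$, the resolution is sub-exponential.

\noindent\emph{(b)} For each $\alpha\in(1,2)$ there is a deterministic driver $g(z)$ of class $\alpha$, with $g(0)=0$, such that for infinitely many $d$,
\[
\Delta_d^\add(40)\ge c\,\min\Big(d,\ d^{\frac{\alpha}{4-2\alpha}}(\log d)^{-\frac{2(\alpha-1)}{2-\alpha}}\Big).
\]
In particular, if $\alpha>4/3$, this gap is not $o(d)$.
\end{theorem}

\begin{proof}
Part (b) is proved in the Appendix. We prove (a).

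\textbf{Step 1:} Let $r\ge1$. Let $(Y,Z)$ and $(Y',Z')$ be the solutions for two terminal conditions $\xi,\xi'$ bounded by $r$, and set $\zeta:=1+|Z|+|Z'|$. By linearisation,
\begin{equation}\label{eq:lin}
\rho_{0,\tau}[\xi]-\rho_{0,\tau}[\xi']=\E_Q\Big[e^{\int_0^\tau a_tdt}(\xi-\xi')\Big],
\end{equation}
where $|a|\le K_0$ and where $Q$ has a BMO kernel with $|q|\le K_0\zeta^{\alpha-1}\one_{[0,\tau]}$. This gives (i), and (ii) with $K=e^{K_0T}$.

Let $J:=\E_Q\int_0^\tau\zeta_t^2dt$, which is finite. Under $Q$, the drifts of $Y$ and $Y'$ are bounded by $C(r+\zeta^\alpha)$. It\^o's formula for $Y^2+Y'^2$ and Jensen's inequality give
\[
J\le Cr^2+Cr\,\E_Q\int_0^\tau\zeta_t^\alpha dt\le Cr^2+CrJ^{\alpha/2}.
\]
Hence $J\le Cr^{2/(2-\alpha)}$. By Jensen's inequality again,
\[
H(Q|P)\le CJ^{\alpha-1}\le H_r:=Cr^{\frac{2(\alpha-1)}{2-\alpha}}.
\]
If $\alpha<4/3$, then $H_r=o(r)$, and Remark \ref{rem:entropy} applies by \eqref{eq:lin}.

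\textbf{Step 2:} Apply Step 1 to $\xi=\bar\psi$ and $\xi'=\psi^u$, with $r=\max(Ld,1)$, and denote the resulting measure by $Q_u$. By \eqref{eq:DV}, the concavity of the logarithm and Lemma \ref{lem:sample}, for $\lambda>0$,
\[
\rho_{0,\bar\tau}[\bar\psi]-V\le K\big\langle\E_{Q_u}|\psi^u-\bar\psi|\big\rangle\le\frac K\lambda\Big(H_r+\log2+\frac{\lambda^2L^2d}8\Big).
\]
The best $\lambda$ gives the bound $C\sqrt{d(H_r+1)}\le Cd^{\alpha/(4-2\alpha)}$. We conclude by Lemma \ref{lem:sample}.
\end{proof}

\subsection{Dynamic concave utilities}

Let $f:\R\to[0,+\infty]$ be convex and lower semicontinuous, with $f(0)=0$. We consider the dynamic concave utility (cf.\ \cite{DPR})
\begin{equation}\label{eq:dcu}
\rho_{0,\tau}[\xi]:=\inf_{Q\sim P}\E_Q\Big[\xi+\int_0^\tau f(q_t)dt\Big].
\end{equation}
It is concave. It is also monetary, since $q$ may be set to zero after $\tau$. Its driver is $g(z)=\inf_q\{qz+f(q)\}$. We say that the driver is \textbf{subquadratic} if $g(z)=o(z^2)$ as $|z|\to\infty$. By conjugation, this is equivalent to $f(q)/q^2\to\infty$ as $|q|\to\infty$.

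\begin{theorem}[Classification]\label{thm:dcu}
Let $\rho$ be given by \eqref{eq:dcu}.

\noindent\emph{(a)} We have $\Delta_d^\add(L)=o(d)$ for every $L$ if and only if the driver is subquadratic.

\noindent\emph{(b)} Let $\Theta$ be rich. We have $\Delta_d^\sym(L)=o(d)$ for every $L$ if and only if at least one of the following holds:
\begin{itemize}
\item $\cH$ is online learnable;
\item $\cH$ is Glivenko--Cantelli and the driver is subquadratic.
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{Step 1:} Suppose that the driver is subquadratic. For pay-offs bounded by $r$, the infimum in \eqref{eq:dcu} may be restricted to the set $\mathcal Q_r$ of measures with $\E_Q\int_0^Tf(q_t)dt\le2r+1$. Hence $I_{\tau,r}(A)\le2r\sup_{\mathcal Q_r}Q(A)$. For each $\delta>0$ we have $q^2/2\le\delta f(q)+C_\delta$, so that $\sup_{\mathcal Q_r}H(Q|P)=o(r)$. By Remark \ref{rem:entropy}, the resolution is sub-exponential. Theorems \ref{thm:res} and \ref{thm:online} now give the ``if'' parts of (a) and (b).

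\textbf{Step 2:} We prove the ``only if'' part of (b). By Proposition \ref{prop:GC}, it remains to treat the case where $\cH$ is not online learnable and the driver is not subquadratic. There is then $K_1$ such that $f(p)\le K_1p^2$ for arbitrarily large $|p|$.

Take $\gamma$, $s$, $x_0$ and the tree of depth $n=2d$ from Lemma \ref{lem:shatter}, and take dates $t_k$ as in Subsection \ref{sub:track}. Let $z>0$ be the level which a standard normal variable exceeds with probability $\gamma/4$. Choose $p$ with $f(p)\le K_1p^2$, and with $|p|$ so large that $\ell:=4z^2/p^2$ is smaller than all the gaps $t_{k+1}-t_k$. Define
\[
\eps_k:=1\ \text{ if }\ \mathrm{sign}(p)\,(W_{t_k+\ell}-W_{t_k})>z\sqrt\ell,\qquad\eps_k:=-1\ \text{ otherwise.}
\]
Then $x_k=x_k(\eps_1,\dots,\eps_{k-1})$ is $\cF_{t_k}$-measurable. We consider the corresponding tracking reward.

Fix a $d$-tuple. Let $Q$ have the kernel $p$ on those intervals $(t_k,t_k+\ell]$ for which $b_k\ge1$, and the kernel $0$ elsewhere. There are at most $d$ such intervals, so the penalty is at most $d\ell f(p)\le4z^2K_1d$. Under $Q$, conditionally on $\cF_{t_k}$, the sign $\eps_k$ differs from the sign of $b_k-\frac12$ with probability $\gamma/4$.

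Apply \eqref{eq:track} to $h_\eps$. The $k$-th term is at least $\gamma|b_k-\frac12|$ if the two signs agree, and at least $-|b_k-\frac12|$ otherwise. Hence
\[
\E_Q\|\mu-\mu^*\|\ge\frac\gamma2\sum_{k=1}^n\E_Q\Big|b_k-\frac12\Big|\ge\frac{\gamma d}2.
\]
It follows that $V\le(4z^2K_1-L\gamma/2)d$, whereas $\bar V=0$. For a large enough $L$, which does not depend on $d$, we get $\Delta_d^\sym(L)\ge d$.

\textbf{Step 3:} Suppose that the driver is not subquadratic. The resolution of a monetary operator is determined by the horizon $T$, and so it does not depend on $\Theta$. Apply Step 2 in continuous time to the half-lines of Remark \ref{rem:half}. As this class is Glivenko--Cantelli, Theorem \ref{thm:res} shows that the resolution is not sub-exponential. The ``only if'' part of (a) follows from Theorem \ref{thm:dec}.
\end{proof}

\begin{remark}[Exponential utility]
For $f(q)=q^2/2$ we have $\rho[\xi]=-\log\E[e^{-\xi}]$. In this case one reward functional, the same for all $d$, already shows the failure.

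Let $0<t_1<t_2<\cdots$ be deterministic elements of $\Theta$. Let $J$ be $\cF_{t_1}$-measurable, with $P(J=j)=1/(j(j+1))$ for $j\ge1$. Let $\eps_k$ be the sign of $W_{t_{k+1}}-W_{t_k}$, and let $(x_k)$ be the bisection tree. Set $X=x_k$ at time $t_k$ for $k\le2J$, and $X=-1$ at all other times. For $\tau\ge t_{2J}$, let $F(\tau,\cdot)$ be $-4$ times the Kolmogorov distance to the uniform law on $x_1,\dots,x_{2J}$. For $\tau<t_{2J}$, let $F(\tau,\cdot):=-4$. Take $\Psi(\tau,\mu):=d\,F(\tau,\mu/d)$.

The divisible strategy $\tau_i^l=t_{\lceil2Jl/M\rceil}$ pays $0$ whenever $2J$ divides $M$. By dominated convergence, $\bar V=0$ for every $d$. For a $d$-tuple, the event that $J=d$ and that $\eps_k$ is the sign of $b_k-\frac12$ for all $k\le2d$ has probability $4^{-d}/(d(d+1))$. On this event $\psi\le-2d$, by \eqref{eq:track} with $s=1/2$. Hence $\limsup_dV/d\le\log4-2<0$.
\end{remark}

We end with the exact rates for the drivers $g(z)=-|z|^\alpha/\alpha$, $1\le\alpha\le2$. For $\alpha>1$ they correspond to $f(q)=|q|^\beta/\beta$, with $\beta=\alpha/(\alpha-1)\ge2$. For $\alpha=1$, $f$ is zero on $[-1,1]$ and infinite elsewhere.

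\begin{proposition}[Exact rates]
For these drivers, and for each $L$, we have $\Delta_d(L)\le C(R_d+d^{\alpha/2})$. Moreover, for $d\ge2$,
\[
c\,d^{\alpha/2}\le\Delta_d^\add(L)\le C\,d^{\alpha/2}.
\]
In continuous time, the same two-sided bound holds for $\Delta_d^\sym(L)$ if $\cH$ is a class of indicator functions which has $R_d=O(\sqrt d)$ and is not online learnable, such as the half-lines.
\end{proposition}

\begin{proof}
\textbf{Step 1:} For $\alpha=1$, the upper bound is contained in Theorem \ref{thm:g}. Let $\alpha>1$ and $\delta>0$. For each $u$, choose a measure $Q_u$ which is $\delta$-optimal in \eqref{eq:dcu} for $\psi^u$ and the horizon $T$. Denote its kernel by $q^u$ and its density process by $D^u$. The measure $\bar Q:=\langle Q_u\rangle$ has the kernel $\bar q=\langle D^uq^u\rangle/\langle D^u\rangle$.

Let $\mathbf E[\cdot]:=\frac1T\langle\E_{Q_u}\int_0^T\cdot\,dt\rangle$. Under $\mathbf E$, the process $\bar q$ is the conditional expectation of $q^u$ given the predictable $\sigma$-field. Set $v^2:=\mathbf E|q^u-\bar q|^2$, so that $\langle H(Q_u|\bar Q)\rangle=Tv^2/2$. By \eqref{eq:DV} and Lemma \ref{lem:sample},
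\[
\big\langle\E_{Q_u}[\bar\psi-\psi^u]\big\rangle\le\inf_{\lambda>0}\Big(\frac{Tv^2}{2\lambda}+\frac{\lambda L^2d}8\Big)=\frac{Lv\sqrt{Td}}2.
\]
As $\beta\ge2$, we have $f(q)\ge f(p)+f'(p)(q-p)+c|q-p|^\beta$. Hence $\mathbf Ef(q^u)\ge\mathbf Ef(\bar q)+cv^\beta$. Combining the two estimates, we obtain
\[
V+\delta\ge\big\langle\E_{Q_u}[\psi^u]\big\rangle+T\,\mathbf Ef(q^u)
\ge\E_{\bar Q}\Big[\bar\psi+\int_0^Tf(\bar q_t)dt\Big]+cTv^\beta-\frac{Lv\sqrt{Td}}2.
\]
Whatever the value of $v$, the right-hand side is at least $\rho[\bar\psi]-Cd^{\alpha/2}$. All the upper bounds now follow from Lemma \ref{lem:sample}.

\textbf{Step 2:} Cut $[0,T]$ into $n$ equal intervals, and let $\phi_k$ be the sign of the increment of $W$ on the $k$-th one. If the kernel on this interval is $\pm p$, with $0\le p\le\sqrt{n/T}$, then the conditional mean of $\pm\phi_k$ is at least $\frac p2\sqrt{T/n}$.

In the additive case, apply Lemma \ref{lem:two} with $n=\lfloor d/2\rfloor$ and $\xi=0$, and use the kernel $-\eps_kp$ on the $k$-th interval. In the symmetric case, take $n=2d$, $t_k=(k-1)T/n$, and the tree of Lemma \ref{lem:shatter} driven by the signs $\phi_k$. Then \eqref{eq:track} reads $\|\mu-\mu^*\|\ge\frac12\sum_k(b_k-\frac12)\phi_k$, and we use the kernel $p\,\mathrm{sign}(b_k-\frac12)$. In both cases the gap is at least
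\[
\frac L8\,p\sqrt{nT}-Tf(p).
\]
We conclude by taking $p=c'd^{(\alpha-1)/2}$, with a small enough constant $c'>0$.
\end{proof}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:shatter}]
A tree $(x_k)$ of depth $n$ is \emph{$\gamma$-shattered} if there is a real-valued tree $(s_k)$ such that, for every $\eps$, some $h\in\cH$ satisfies $\eps_k(h(x_k)-s_k)\ge\gamma$ for all $k\le n$. We speak of a $\gamma$-shattered \emph{set} when the $x_k$ and $s_k$ do not depend on $\eps$. We use two known results.
\begin{itemize}
\item If, for every $\gamma>0$, the $\gamma$-shattered trees have bounded depth, then $R_d^\seq=o(d)$ \cite{RST}.
\item If, for every $\gamma>0$, the $\gamma$-shattered sets have bounded size, then $R_d=o(d)$ \cite{ABCH,MV}.
\end{itemize}
(Omitting the absolute value in the definition of the complexities changes them by at most a factor $2$ and an additive term $\sqrt d$.)

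Thus, for some $\gamma>0$, there are $2\gamma$-shattered trees of every depth. Cut $[0,1]$ into $m$ intervals of length at most $2\gamma$, and colour each node by the interval which contains its value $s_k$.

An \emph{embedded} tree of depth $j\ge1$ consists of a node, together with an embedded tree of depth $j-1$ in each of the two branches issuing from that node. Let $D_i$ be the largest depth of an embedded tree all of whose nodes have colour $i$. We claim that $\sum_iD_i$ is at least the depth of the whole tree. Indeed, if the root has colour $i$, consider the branch in which $D_i$ is the smaller. Passing from this branch to the whole tree increases $D_i$ by at least one and decreases no other $D_j$. The claim follows by induction.

Starting from depth $m(n+1)$, we obtain an embedded tree of depth $n+1$ in a single colour. Each of its paths extends to a path of the original tree. It is therefore $\gamma$-shattered with the constant level $s$, the midpoint of the interval. Take its root as $x_0$, and its branch of sign $+1$ as the tree $(x_k)$.

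For sets, the pigeonhole principle replaces the colouring argument. For indicator functions, we necessarily have $h_\eps(x_0)=1$ and $h_\eps(x_k)=(1+\eps_k)/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:g}(b)]
The driver will have concave kinks at large values of $z$. We construct a pay-off of size $O(d)$ whose $Z$-process stays at these kinks, where rounding errors are expensive.

\textbf{Step 1: the driver.} For $z\in\{6^j:j\ge1\}$, set
\[
n:=\lceil z^{2-\alpha}\log^2z\rceil,\qquad\kappa:=\min\big(z^{\alpha-1}/2,\ \sqrt{n/T}\big),\qquad\lambda:=z^{\alpha-2}.
\]
Define
\[
g(\pm z+y):=\pm z^\alpha-\kappa|y|\qquad\text{for }|y|\le z/2.
\]
Set $g(0):=0$, and interpolate linearly on the remaining intervals. The slopes of $g$ on $\pm[z/2,3z]$ are bounded by $Cz^{\alpha-1}$, so that $g$ is of class $\alpha$. The operator is monetary. From now on $z$ is large. Note that $\lambda n\ge\log^2z$ and $\lambda z^2=z^\alpha$.

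\textbf{Step 2: the pay-off.} Let $Y_0:=0$ and $dY=-g(Z)dt+Z\,dW$. Here $Z=z$ until $Y$ hits $-n$, then $Z=-z$ until $Y$ hits $n$, then $Z=z$ again, and so on. By the continuity of $W$, there are finitely many switches. Whenever $|Y|>n$, we have $g(Z)=z^\alpha\,\mathrm{sign}(Y)$.

Let $S$ be the first time at which $|Y|=10n$, or $T$ if there is none, and let $\xi:=Y_S$. Since $g(0)=0$, the stopped process solves the BSDE with terminal condition $\xi$. Hence $\rho[\xi]=0$.

Cut $[0,T]$ into $n$ equal intervals. Let $G_i$ be the increment of $W$ on the $i$-th one, multiplied by $\sqrt{n/T}$. We apply Lemma \ref{lem:two} with $L=40$ and $\phi_i:=\tanh(G_i)/10$. For each $\eps$, we must then bound $\rho[\xi+\chi_T]$ from above, where
\[
\chi_T:=\sum_{i=1}^n\eps_i\tanh(G_i).
\]

Let $Q$ have the kernel $-\eps_i\kappa$ on the $i$-th interval, and set $\chi_t:=\E_Q[\chi_T|\cF_t]$. We have $|\chi_t|\le n$. As $\tanh$ is increasing and $1$-Lipschitz, the integrand $y$ of this $Q$-martingale satisfies $0\le\eps_iy\le\sqrt{n/T}\le z/4$ on the $i$-th interval. Therefore
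\[
d\chi=\kappa|y|\,dt+y\,dW.
\]
Moreover, since $\kappa\sqrt{T/n}\le1$,
\[
\chi_0=n\,\E\big[\tanh\big(G_1-\kappa\sqrt{T/n}\big)\big]\le-c\kappa\sqrt n.
\]

\textbf{Step 3: a supersolution.} Let
\[
w(x):=\frac1{4\lambda}\log\big(1+2e^{-2\lambda n}\cosh(\lambda x)\big).
\]
Then $w\ge0$, $w(\pm10n)\ge2n$, and $w(0)\le1$ for large $z$. The derivative $w'(x)$ has the sign of $x$, and
\[
|w'|\le\frac14,\qquad w''\le\lambda|w'|+\frac\lambda2e^{-2\lambda n},\qquad|w'(x)|\le\frac14e^{-\lambda n}\ \text{ for }|x|\le n.
\]

On $[0,S]$, set $Y'_t:=Y_t+\chi_t+w(Y_t)+T-t$. Its integrand is $Z'=Z+y+w'(Y)Z$, and $|Z'-Z|\le z/2$. Hence
\[
g(Z')=g(Z)-\kappa|y+w'(Y)Z|\le g(Z)-\kappa|y|+\tfrac12z^\alpha|w'(Y)|.
\]
By It\^o's formula, the sum of the drift of $Y'$ and of $g(Z')$ is at most
\[
-w'(Y)g(Z)+z^\alpha|w'(Y)|+\tfrac14z^\alpha e^{-2\lambda n}-1.
\]
If $|Y|>n$, the first two terms cancel. If $|Y|\le n$, their sum is at most $\frac12z^\alpha e^{-\lambda n}$. In both cases the whole expression is at most $z^\alpha e^{-\log^2z}-1$, which is negative for large $z$.

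Keep $Y'$ constant after $S$. It is then a bounded supersolution, with a bounded integrand. If $S=T$, then $Y'_T\ge\xi+\chi_T$. If $S<T$, then $Y'_T\ge\xi-n+2n\ge\xi+\chi_T$. By the comparison theorem,
\[
\rho[\xi+\chi_T]\le Y'_0\le-c\kappa\sqrt n+1+T,
\]
uniformly in $\eps$. Lemma \ref{lem:two} gives $\Delta_{2n}^\add(40)\ge c\kappa\sqrt n-1-T$. Finally, $z^{\alpha-1}$ is of order $(n/\log^2n)^{(\alpha-1)/(2-\alpha)}$, and $\frac12+\frac{\alpha-1}{2-\alpha}=\frac\alpha{4-2\alpha}$. This is the stated bound, with $d=2n$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{ABCH} N. Alon, S. Ben-David, N. Cesa-Bianchi and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. \emph{J. ACM} 44, 1997.
\bibitem{ABDMNY} N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor and E. Yogev. Adversarial laws of large numbers and optimal regret in online classification. \emph{Proc. STOC}, 2021.
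\bibitem{AE} J.-P. Aubin and I. Ekeland. Estimates of the duality gap in nonconvex optimization. \emph{Math. Oper. Res.} 1, 1976.
\bibitem{BEH} E. Bayraktar, I. Ekren and X. He. Mean-field optimal stopping with endogenous quantile cutoffs. arXiv:2609.03277, 2026.
\bibitem{BKY} E. Bayraktar, I. Karatzas and S. Yao. Optimal stopping for dynamic convex risk measures. \emph{Illinois J. Math.} 54, 2010.
\bibitem{BK} D. Belomestny and V. Kr\"atschmer. Optimal stopping under model uncertainty: randomized stopping times approach. \emph{Ann. Appl. Probab.} 26, 2016.
\bibitem{BY} O. Ben-Eliezer and E. Yogev. The adversarial robustness of sampling. \emph{Proc. PODS}, 2020.
\bibitem{BL} S. Bobkov and M. Ledoux. A simple Fourier analytic proof of the AKT optimal matching theorem. \emph{Ann. Appl. Probab.} 31, 2021.
\bibitem{BLOPW} J. F. Bonnans, K. Liu, N. Oudjane, L. Pfeiffer and C. Wan. Large-scale nonconvex optimization: randomization, gap estimation, and numerical resolution. \emph{SIAM J. Optim.} 33, 2023.
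\bibitem{BE} P. Briand and R. Elie. A simple constructive approach to quadratic BSDEs with or without delay. \emph{Stochastic Process. Appl.} 123, 2013.
\bibitem{CJS} P. Cardaliaguet, J. Jackson and P. E. Souganidis. Mean field control with stopping. arXiv:2603.21204, 2026.
\bibitem{DPR} F. Delbaen, S. Peng and E. Rosazza Gianin. Representation of the penalty term of dynamic concave utilities. \emph{Finance Stoch.} 14, 2010.
\bibitem{FS} H. F\"ollmer and A. Schied. \emph{Stochastic Finance}, 4th edition. De Gruyter, 2016.
\bibitem{GQY} M. Grigorova, M.-C. Quenez and P. Yuan. The non-linear multiple stopping problem: between the discrete and the continuous time. arXiv preprint, April 2025.
\bibitem{HH} V. Henderson and D. Hobson. Optimal liquidation of derivative portfolios. \emph{Math. Finance} 21, 2011.
\bibitem{KR} N. J. Kalton and J. W. Roberts. Uniformly exhaustive submeasures and nearly additive set functions. \emph{Trans. Amer. Math. Soc.} 278, 1983.
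\bibitem{Kaz} N. Kazamaki. \emph{Continuous Exponential Martingales and BMO}. Lecture Notes in Math. 1579, Springer, 1994.
\bibitem{Kob} M. Kobylanski. Backward stochastic differential equations and partial differential equations with quadratic growth. \emph{Ann. Probab.} 28, 2000.
\bibitem{KQR} M. Kobylanski, M.-C. Quenez and E. Rouy-Mironescu. Optimal multiple stopping time problem. \emph{Ann. Appl. Probab.} 21, 2011.
\bibitem{Li1} H. Li. Optimal multiple stopping problems under $g$-expectation. \emph{Appl. Math. Optim.} 85, 2022.
\bibitem{Li2} H. Li. Optimal multiple stopping problem under nonlinear expectation. \emph{Adv. Appl. Probab.} 55, 2023.
\bibitem{McD} C. McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, Cambridge University Press, 1989.
\bibitem{MV} S. Mendelson and R. Vershynin. Entropy and the combinatorial dimension. \emph{Invent. Math.} 152, 2003.
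\bibitem{RSS} A. Rakhlin, O. Shamir and K. Sridharan. Relax and randomize: from value to algorithms. \emph{Proc. NIPS}, 2012.
\bibitem{RST} A. Rakhlin, K. Sridharan and A. Tewari. Sequential complexities and uniform martingale laws of large numbers. \emph{Probab. Theory Related Fields} 161, 2015.
\bibitem{Ros} H. P. Rosenthal. On relatively disjoint families of measures, with some applications to Banach space theory. \emph{Studia Math.} 37, 1970.
\bibitem{RZ} D. Russo and J. Zou. How much does your data exploration overfit? Controlling bias via information usage. \emph{IEEE Trans. Inform. Theory} 66, 2020.
\bibitem{TTZ1} M. Talbi, N. Touzi and J. Zhang. Dynamic programming equation for the mean field optimal stopping problem. \emph{SIAM J. Control Optim.} 61, 2023.
\bibitem{TTZ2} M. Talbi, N. Touzi and J. Zhang. From finite population optimal stopping to mean field optimal stopping. \emph{Ann. Appl. Probab.} 34, 2024.
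\end{thebibliography}

\end{document}
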